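\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Cbeta}{\mathbb{C}_\beta}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The Price of Non-Normality in Spectral Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear dynamical system with eigenvalues in a sector of half-angle $\beta$ can be predicted from roughly $\beta W$ fixed filters of its last $W$ inputs, provided its eigenvectors are well conditioned. We replace this proviso by a bound $\nu$ on Henrici's departure from normality. Consider single-input, single-output contractions of arbitrary dimension, with $\nu>0$ and $\beta<\pi$ fixed. As $W\to\infty$, the optimal number of filters at constant or inverse-polynomial accuracy is
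\[
\frac{\beta}{\pi}W+(c_\star+o(1))(\nu W)^{2/3},
\]
for an explicit constant $c_\star\approx0.5125$. The exponent $2/3$ also constrains every online learner. Against such systems with spectrum in $[0,1]$ and untruncated memory, the minimax regret on arbitrary bounded sequences of length $T$ is $\Theta((\nu T)^{2/3}\log T)$. At $\nu=0$ it is polylogarithmic.
\end{abstract}

\section{Introduction}

Spectral filtering predicts the output of an unknown linear dynamical system by regressing on a fixed bank of convolutions of its input. The size of the bank depends on where the eigenvalues may lie, and not on how many there are. Polylogarithmically many filters suffice for symmetric dynamics \cite{HSZ}. For eigenvalues in a sector of half-angle $\beta$ and a window of length $W$, Hazan and Marsden \cite{HM} show that the Shannon number $\beta W/\pi$ suffices up to logarithmic factors.

Their analysis diagonalizes the transition matrix and treats the condition number of the eigenbasis as a constant. They leave non-normal dynamics as a future direction. Some assumption is needed, since the $W\times W$ nilpotent shift has spectrum $\{0\}$ and realizes every impulse response of length $W$. But the condition number is a fragile quantity, which an arbitrarily small perturbation of a diagonal matrix can make infinite. We ask how far the guarantee extends to matrices that are merely close to normal, and we find the answer together with its leading constant.

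\subsection{Problem Setup}

As in \cite{HM}, a complex linear dynamical system (CLDS) consists of $A\in\mathbb{C}^{d\times d}$, $B\in\mathbb{C}^{d\times1}$ and $C\in\mathbb{C}^{1\times d}$. On a window of length $W$ it maps scalar inputs to the output $g^\top U_t$, where
\[
g=(CA^jB)_{j=0}^{W-1},\qquad U_t=(u_t,\dots,u_{t-W+1})^\top,\qquad u_t=0\text{ for }t\le0 .
\]
We call $g$ the \emph{response} of the system. The eigenvalues $\lambda_j$ of $A$ lie in the sector
\[
\Cbeta=\{re^{i\theta}:0\le r\le1,\ |\theta|\le\beta\}.
\]
Henrici's \emph{departure from normality} \cite{Henrici} is
\[
\dep(A)=\Big(\|A\|_F^2-\sum_j|\lambda_j|^2\Big)^{1/2}.
\]
It is the Frobenius norm of the off-diagonal part of a Schur form of $A$, and it vanishes exactly when $A$ is normal. We study the class of responses
\[
\G_W(\beta,\nu)=\big\{g:\ d\ge1,\ \ \|A\|,\|B\|,\|C\|\le1,\ \ \operatorname{spec}(A)\subset\Cbeta,\ \ \dep(A)\le\nu\big\}.
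\]
Unmarked norms are Euclidean or operator norms. The hidden dimension $d$ is unrestricted.

\subsection{Main Results}

Let $q=1.19967\ldots$ be the positive solution of $q\tanh q=1$, and set
\begin{equation}\label{eq:constants}
a_\star=\frac{9q^3}{4\pi},\qquad c_\star=\frac{3}{2\pi}\,a_\star^{1/3}\approx0.5125 .
\end{equation}
Fix $\nu>0$ and $\beta<\pi$, and let $W\to\infty$. Theorem~\ref{thm:cutoff} shows that the smallest filter bank approximating all of $\G_W(\beta,\nu)$ has size
\[
\frac{\beta}{\pi}W+(c_\star+o(1))(\nu W)^{2/3},
\]
at every accuracy between $e^{-\sqrt W}$ and $W^{1/4}$. We highlight three features.

\begin{enumerate}
\item \textbf{Dimension-free learning survives, at a polynomial price.} The bound needs no assumption on eigenvectors or Jordan blocks. However, any fixed $\nu>0$ forces order $W^{2/3}$ filters, even when the spectrum is real.

\item \textbf{The threshold is sharp.} Run spectral filtering on noiseless data with random sign inputs. If $c_\star$ is replaced by a smaller constant, every bank has long-run average loss above $\sqrt W$ on some diagonalizable system in the class. With a larger constant, one bank achieves $e^{-2\sqrt W}$ on the whole class (Corollary~\ref{cor:threshold}).

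\item \textbf{No learner avoids the exponent.} For $\beta=0$ and $W\le T\le e^{\sqrt W/2}$, the minimax regret on arbitrary bounded sequences is $\Theta((\nu W)^{2/3}\log T)$ (Theorem~\ref{thm:regret}). The lower bound covers nonlinear learners and learners that use past outputs.
\end{enumerate}

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Spectrum}&\textbf{Assumption on $A$}&\textbf{Number of filters}&\textbf{Source}\\
\midrule
$[0,1]$&symmetric&$O(\log^2W)$&\cite{HSZ}\\
$\Cbeta$, $\beta>0$&well-conditioned eigenbasis&$O(\beta W\log^2W)$&\cite{HM}\\
$\Cbeta$, $0\le\beta<\pi$&$\|A\|\le1$, $\dep(A)\le\nu$&$\frac\beta\pi W+(c_\star+o(1))(\nu W)^{2/3}$&Theorem~\ref{thm:cutoff}\\
\bottomrule
\end{tabular}
\caption{Dimension-free filter counts at inverse-polynomial accuracy, for fixed $\beta$ and fixed $\nu>0$. The first two rows are upper bounds. The last is both an upper and a lower bound.}
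\end{table}

Our lower bounds do not contradict \cite{HM}. They show that its dependence on the eigenbasis cannot be exchanged for a dependence on $\dep(A)$ without the additional term. The regret lower bound uses noisy labels. We claim no lower bound for learners that use past outputs on noiseless data.

\section{Related Work}

\paragraph{Spectral filtering and widths.}
The method is due to Hazan, Singh and Zhang \cite{HSZ}. Rashidinejad, Jiao and Russell \cite{SLIP} interpret it through Kolmogorov widths, with a positive result for diagonalizable matrices with real spectrum and a negative one for unrestricted complex spectrum. The closest work to ours is \cite{HM}. We take from it the finite-window sector model and the idea of combining a Slepian component with a component for pure decay. We combine the two additively, one frequency band at a time, where \cite{HM} uses a Hadamard product.

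\paragraph{Predictors that use past outputs.}
Sequence preconditioning \cite{USP} with a second-order learner \cite{MH26} achieves polylogarithmic cumulative loss on bounded noiseless trajectories, for every fixed $\beta<\pi$. That bound assumes diagonalizability and depends on the logarithm of the eigenbasis condition number. Ran-Milo, Assos and Hazan \cite{RAH} allow Jordan blocks. They use $\tilde O(k)$ parameters, where $k$ counts difficult modes, including all non-semisimple ones, and they prove that $k$ filters are necessary. Both the condition number and $k$ are unbounded on our class.

\paragraph{Non-normal matrices.}
Estimates going back to Carleman bound $\|(z-A)^{-1}\|$ by a quantity exponential in $\dep(A)^2/\dist(z,\operatorname{spec}A)^2$; see \cite{Gil,Bandtlow}. These pointwise bounds have the right scaling for our problem. To obtain the constant we use an integrated bound, Lemma~\ref{lem:area}. Its proof combines Schur's inequality with the phase averaging behind Cartan's identity in Nevanlinna theory. Our hard instances are triangular Toeplitz matrices, which are well known to behave as if their spectrum filled the range of their symbol \cite{RT}.

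\paragraph{Time--frequency concentration and quadrature domains.}
Counting degrees of freedom by time--frequency area is classical \cite{Landau,Slepian}, and we use the quantitative form in \cite{KRD}. Our extremal symbol is motivated by quadrature domains for subharmonic functions \cite{Sakai}. In particular, Lemma~\ref{lem:map}(iii) is a self-similar form of the Polubarinova--Galin equation of Hele-Shaw flow \cite{GV}. We verify the properties we need directly.

\section{Spectral Geometry of Non-Normal Dynamics}

\begin{definition}[Effective Dimension]
Let $k_\eps(W,\beta,\nu)$ be the least dimension of a subspace $V\subset\mathbb{C}^W$ such that $\dist(g,V)\le\eps$ for all $g\in\G_W(\beta,\nu)$.
\end{definition}

This quantity does not change if we insist on diagonalizable systems, because their responses are dense in the class. To see this, put $A$ in Schur form and replace it by $(1-\eta)A+\eta D$. Here $D$ is diagonal with entries $s_je^{i\arg\lambda_j}$, the $s_j\in[0,1]$ are generic, and $\arg0=0$. The new matrix is a contraction with distinct eigenvalues in $\Cbeta$ and departure $(1-\eta)\dep(A)$. It tends to $A$ as $\eta\to0$.

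\begin{theorem}[Non-Normal Information Cutoff]\label{thm:cutoff}
Fix $\nu>0$ and $\beta\in[0,\pi)$. As $W\to\infty$, uniformly over $e^{-\sqrt W}\le\eps\le W^{1/4}$,
\[
k_\eps(W,\beta,\nu)=\frac\beta\pi W+(c_\star+o(1))(\nu W)^{2/3}.
\]
The upper bound also holds uniformly over $\beta\in[0,\pi]$.
\end{theorem}

\begin{proof}[Proof Sketch]
A non-normal system can sustain an oscillation at a frequency outside its spectrum for a limited time. At a small angular distance $\phi$ from the sector, the longest such time is asymptotically $a_\star\nu^2/\phi^3$. The responses therefore fill a time--frequency region whose area, divided by $2\pi$, is
\[
\frac\beta\pi W+\frac1\pi\int_0^\infty\min\Big\{W,\frac{a_\star\nu^2}{\phi^3}\Big\}\,d\phi=\frac\beta\pi W+c_\star(\nu W)^{2/3}.
\]
To limit the time, we show that $\nu^2$ controls the area integral of the logarithm of the transfer function. An explicit analytic map turns this integral bound into a pointwise one (Appendix~\ref{app:delay}). The same map, used in the symbol of a Toeplitz matrix, gives systems that attain the limit. The full lower and upper bounds are in Appendices~\ref{app:lower} and~\ref{app:upper}.
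\end{proof}

\section{Algorithm: Filtering with Frequency-Dependent Windows}

The bank built in Appendix~\ref{app:upper} depends only on $(W,\beta,\nu)$. On a slight enlargement of the sector it uses Slepian sequences of length $W$. The remaining frequencies are cut into geometrically growing bands. A band at distance $\phi$ receives Slepian sequences on a shorter window, whose length is governed by $a_\star\nu^2/\phi^3$. Each edge of a band receives some additional decaying filters.

Learning proceeds as in \cite[Algorithm 1]{HM}. Given a bank $\Phi\in\mathbb{C}^{W\times k}$ with orthonormal columns, form $h_t=\Phi^\dagger U_t$ and apply the Vovk--Azoury--Warmuth (VAW) forecaster with parameter $\lambda>0$:
\begin{equation}\label{eq:vaw}
\hat y_t=\Big(\sum_{s<t}y_sh_s^\dagger\Big)\Big(\lambda I+\sum_{s\le t}h_sh_s^\dagger\Big)^{-1}h_t .
\end{equation}
Linear functions of $h_t$ correspond to responses in the range of $\overline\Phi$.

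\begin{corollary}[Threshold for Realizable Prediction]\label{cor:threshold}
Fix $\nu>0$, $\beta\in[0,\pi)$ and $\delta\in(0,c_\star)$, and let $W$ be large enough. Let the inputs be independent uniform signs and let $y_t=g^\top U_t$. The average squared loss of \eqref{eq:vaw} converges almost surely as $T\to\infty$, and the following hold.
\begin{enumerate}
\item For some bank with $k\le\frac\beta\pi W+(c_\star+\delta)(\nu W)^{2/3}$, the limit is at most $e^{-2\sqrt W}$ for every $g\in\G_W(\beta,\nu)$.
\item For every bank with $k\le\frac\beta\pi W+(c_\star-\delta)(\nu W)^{2/3}$, the limit exceeds $\sqrt W$ for some $g\in\G_W(\beta,\nu)$ with diagonalizable transition matrix.
\end{enumerate}
\end{corollary}

\begin{proof}
By the law of large numbers, $t^{-1}\sum_{s\le t}U_sU_s^\dagger\to I$ almost surely. The row vector multiplying $h_t$ in \eqref{eq:vaw} therefore tends to $g^\top\Phi$. The average loss tends to $\|g^\top(I-\Phi\Phi^\dagger)\|^2=\dist(g,\operatorname{range}\overline\Phi)^2$. Now apply Theorem~\ref{thm:cutoff} at its two extreme accuracies, and use the density of diagonalizable systems.
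\end{proof}

\section{Performance Limits for Arbitrary Learners}

We now allow any learner and drop realizability. In round $t$ the learner sees $u_t$, predicts $\hat y_t$, and then sees $y_t$. Define
\[
\mathcal R_T(W,\beta,\nu)=\inf_{\text{learners}}\ \sup_{|u_t|,|y_t|\le1}\ \mathbb E\Big[\sum_{t=1}^T|\hat y_t-y_t|^2-\inf_{g\in\G_W(\beta,\nu)}\sum_{t=1}^T|g^\top U_t-y_t|^2\Big],
\]
where the expectation is over the learner's randomness.

\begin{theorem}[Minimax Regret]\label{thm:regret}
There are absolute constants $c_1,c_2>0$ with the following property. For every $\nu>0$ there is $W_0$ such that, for $W\ge W_0$, $W\le T\le e^{\sqrt W/2}$ and $\beta\in[0,\pi]$,
\[
c_1(\nu W)^{2/3}\log T\ \le\ \mathcal R_T(W,\beta,\nu)\ \le\ c_2\big(\beta W+(\nu W)^{2/3}\big)\log T .
\]
The lower bound uses only $\pm1$ inputs and labels, and real systems of dimension at most $(\nu W)^{2/3}$ with spectrum in $(0,1)$. It holds even if the learner is given $A$, $C$ and all inputs in advance.
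\end{theorem}

The proof is in Appendix~\ref{app:regret}. Taking $W=T$ removes the truncation.

\begin{corollary}[Real Spectrum, Untruncated Memory]
For fixed $\nu>0$ and $T\to\infty$, we have $\mathcal R_T(T,0,\nu)=\Theta((\nu T)^{2/3}\log T)$.
\end{corollary}

At $\nu=0$, by contrast, VAW on $O(\log^2T)$ filters has regret $O(\log^3T)$. The filters can be taken from \cite{HSZ} or from Lemma~\ref{lem:decay}.

\section{Conclusion}

For contractions with bounded departure from normality, the Shannon number acquires a second term of order $W^{2/3}$, whose constant we have determined. For real spectra this is the main term, and it sets the minimax regret. We have not determined the leading constant of that regret. The error term in Theorem~\ref{thm:cutoff} and the analogous constants for other Schatten norms also remain open.

\appendix

\section{Transfer Functions Outside the Sector}\label{app:delay}

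Write $F(z)=C(z-A)^{-1}B$ for the transfer function, and $d^2z$ for area measure.

\subsection{An Area Inequality}

\begin{lemma}[Area Inequality]\label{lem:area}
For every square matrix $A$, all $B,C$ with $\|B\|,\|C\|\le1$, and every $\delta>0$,
\[
\int_{\mathbb C}\log^+|\delta F(z)|\,d^2z\le\frac\pi2\big(\dep(A)^2+\delta^2\big).
\]
\end{lemma}

\begin{proof}
For $|\omega|=1$ let $A_\omega=A+\delta\omega BC$. Then
\[
\det(z-A_\omega)=\det(z-A)\,(1-\delta\omega F(z)).
\]
Take $\rho>\|A\|+\delta$. The mean of $\log|z-\lambda|$ over $|z|=r$ is $\log\max\{r,|\lambda|\}$. Hence, for $|\lambda|<\rho$,
\[
\int_{|z|<\rho}\log|z-\lambda|\,d^2z=\int_{|z|<\rho}\log|z|\,d^2z+\frac\pi2|\lambda|^2 .
\]
Sum this over the eigenvalues of both matrices and apply Schur's inequality to $A_\omega$:
\[
\frac2\pi\int_{|z|<\rho}\log|1-\delta\omega F|\,d^2z=\sum_j|\lambda_j(A_\omega)|^2-\sum_j|\lambda_j(A)|^2\le\|A_\omega\|_F^2-\sum_j|\lambda_j(A)|^2 .
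\]
Now average over $\omega$. Fubini's theorem applies because the functions $\log|z-\lambda|$ are uniformly bounded in $L^1$ of the disk. The mean of $\log|1-\delta\omega F|$ is $\log^+|\delta F|$. The mean of $\|A_\omega\|_F^2$ is $\|A\|_F^2+\delta^2\|B\|^2\|C\|^2$. Let $\rho\to\infty$.
\end{proof}

\subsection{The Extremal Map}

On the upper half-plane $\mathbb H$ define
\[
\Psi(\zeta)=\int_{-1}^1\frac{1-s^2}{s-\zeta}\,ds=(1-\zeta^2)\log\frac{\zeta-1}{\zeta+1}-2\zeta .
\]
This function extends continuously to $\overline{\mathbb H}\cup\{\infty\}$, and analytically across $(-1,1)$. Put $s_0=1/q=\tanh q$.

\begin{lemma}[Properties of $\Psi$]\label{lem:map}\leavevmode
\begin{enumerate}
\item[(i)] $\Im\Psi(s)=\pi(1-s^2)_+$ for real $s$, and $\Psi(\zeta)=-\frac4{3\zeta}+O(|\zeta|^{-3})$ at infinity.
\item[(ii)] On $\overline{\mathbb H}$ we have $0\le\Im\Psi\le\pi$ and $|\Re\Psi|\le2q$. Moreover $\Re\Psi(s_0)=-2q$.
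\item[(iii)] The map $(r,s)\mapsto r\Psi(s)$ is injective on $(0,\infty)\times(-1,1)$, with Jacobian $4\pi r$.
\item[(iv)] $\displaystyle\int_{\mathbb R}\Big|\frac{\Psi(s)-\Psi(s_0)}{s-s_0}\Big|^2ds=\frac{16\pi^2}3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the two formulas for $\Psi$. On $(-1,1)$ we have $\Re\Psi=-X$, where
\[
X(s)=2s+2(1-s^2)\artanh s,\qquad X'(s)=4-4s\artanh s .
\]
The function $X$ is odd and is positive on $(0,1)$. Its maximum is $X(s_0)=2q$. For real $|s|\ge1$ the integral formula gives $|\Psi(s)|\le|\Psi(1)|=2$. The maximum principle now gives (ii).

For (iii), we compute on $(-1,1)$
\[
\Im(\overline\Psi\,\Psi')=2\pi sX+\pi(1-s^2)X'=4\pi .
\]
This gives the Jacobian. It also shows that $\arg\Psi(s)\in(0,\pi)$ is strictly increasing, which gives injectivity.

For (iv), let $p(\zeta)=(\Psi(\zeta)-\Psi(s_0))/(\zeta-s_0)$. This function is analytic on $\mathbb H$, continuous on $\overline{\mathbb H}$, and $O(1/|\zeta|)$. By Cauchy's theorem $\int_{\mathbb R}p^2=0$, so $\int|p|^2=2\int(\Im p)^2$. By (i),
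\[
\frac1{\pi^2}\int_{\mathbb R}(\Im p)^2=\int_{-1}^1(s+s_0)^2ds+\int_{|s|>1}\frac{(1-s_0^2)^2}{(s-s_0)^2}\,ds=\Big(\frac23+2s_0^2\Big)+2(1-s_0^2)=\frac83.\qedhere
\]
\end{proof}

\subsection{A Pointwise Bound}

Take a system in the class defining $\G_W(\beta,\nu)$, with $\beta<\pi$. Set
\[
\rho=1+\frac1W,\qquad L(\xi)=\log^+\frac{|F(\rho e^{i\xi})|}{W}.
\]
The function $L$ is continuous and subharmonic on the strip $\beta<\Re\xi<2\pi-\beta$. It vanishes for real $\xi$, because $\|A\|\le1$. For $\theta\in(\beta,2\pi-\beta)$, let $\phi(\theta)=\min\{\theta-\beta,\,2\pi-\beta-\theta\}$ be the angular distance to the sector.

\begin{lemma}[Delay Bound]\label{lem:delay}
If $\phi=\phi(\theta)$ and $0\le y\le\phi/10$, then
\[
L(\theta+iy)\le\frac{a_\star(\nu^2+W^{-2})}{\phi^3}\cdot\frac{e^{3\phi}}{1-40(y/\phi)^2}\cdot y .
\]
\end{lemma}

\begin{proof}
Assume $y>0$, and put $R=\phi/(2q)$. For $r<R$, Lemma~\ref{lem:map}(ii) places $\theta+r\Psi(\overline{\mathbb H})$ in a compact subset of the strip, at heights between $0$ and $\pi R$. The map $\xi\mapsto\rho e^{i\xi}$ is injective on the strip, and at these heights its Jacobian is at least $e^{-2\pi R}\ge e^{-3\phi}$. Lemma~\ref{lem:area} with $\delta=1/W$ and Lemma~\ref{lem:map}(iii) give
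\begin{equation}\label{eq:area}
\int_0^R4\pi r\,\Lambda(r)\,dr\le\frac\pi2e^{3\phi}(\nu^2+W^{-2}),\qquad\text{where }\Lambda(r)=\int_{-1}^1L(\theta+r\Psi(s))\,ds .
\end{equation}

The function $\zeta\mapsto L(\theta+r\Psi(\zeta))$ is bounded and subharmonic on $\mathbb H$. It is continuous up to the boundary and vanishes at real $s$ with $|s|\ge1$. Comparing it with its Poisson integral gives, for $v>0$,
\begin{equation}\label{eq:poisson}
\Lambda(r)\ge\pi v\,L(\theta+r\Psi(iv)).
\end{equation}
We have $\Psi(iv)=i\psi(v)$, where
\[
\psi(v)=\int_{-1}^1\frac{v(1-s^2)}{s^2+v^2}\,ds\ge\frac{4v}{3(1+v^2)} .
\]
Let $3y/2\le r<R$. Since $\psi(1)\ge2/3$ and $\psi(v)\to0$ as $v\to\infty$, some $v\ge1$ satisfies $r\psi(v)=y$. This $v$ obeys $v\ge\frac{4r}{3y}\cdot\frac{v^2}{1+v^2}$. We deduce first that $v\ge\frac{2r}{3y}$, and then that $v\ge\frac{4r}{3y}\big(1-\frac{9y^2}{4r^2}\big)$. So \eqref{eq:poisson} yields
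\[
4\pi r\,\Lambda(r)\ge\frac{16\pi^2}{3y}\Big(r^2-\frac94y^2\Big)L(\theta+iy).
\]
The same inequality holds for $r<3y/2$, where its right side is nonpositive. Integrating over $(0,R)$ and using \eqref{eq:area},
\[
\frac{16\pi^2R^3}{9y}\Big(1-\frac{27y^2}{4R^2}\Big)L(\theta+iy)\le\frac\pi2e^{3\phi}(\nu^2+W^{-2}).
\]
Substitute $R=\phi/(2q)$ and use $27q^2<40$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cutoff}: The Lower Bound}\label{app:lower}

\subsection{Toeplitz Systems}

We identify a power series with its coefficient sequence, and use the norm and inner product of the Hardy space $H^2$. Let $f=\sum_jf_jw^j$ be analytic on the unit disk with $|f|\le1$. Let $T_n(f)$ be the operator on polynomials of degree below $n$ that multiplies by $f$ and discards all terms of degree $n$ or more. It is a lower triangular contraction whose only eigenvalue is $f(0)$. It satisfies $T_n(f)^t=T_n(f^t)$. For every constant $z_0$,
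\begin{equation}\label{eq:toeplitz}
\dep(T_n(f))^2=\sum_{j=1}^{n-1}(n-j)|f_j|^2\le n\|f-z_0\|_{H^2}^2 .
\end{equation}

\begin{lemma}[Long Tones Outside the Sector]\label{lem:tone}
Fix $\beta<\pi$, $\nu>0$, $x>0$ and $\eta\in(0,1)$, and let $\theta=\beta+xW^{-1/3}$. There is a constant $\ell\ge(1-\eta)a_\star\nu^2/x^3$ and, for all large $W$, a response $g\in\G_W(\beta,\nu)$ such that
\[
g_t=e^{it\theta}\big(\sqrt\eta\,\chi_t+o(1)\big)\qquad\text{uniformly in }0\le t<W.
\]
Here $0\le\chi_t\le1$, and for some $\tau=(\ell+o(1))W$ we have $\chi_t=1$ when $t\le(1-\eta)\tau$ and $\chi_t=0$ when $t\ge\tau$.
\end{lemma}

\begin{proof}
\textbf{The matrix.} Let $q_\sigma=-\frac12\Re\Psi(s_0+i\sigma)$, which tends to $q$ as $\sigma\downarrow0$. Fix $\sigma>0$ with $q_\sigma^3\ge(1-\eta)q^3$. Put
\[
R=\frac{xW^{-1/3}}{2q_\sigma},\qquad n=\Big\lfloor\frac{3\nu^2}{16\pi\sigma R^2}\Big\rfloor=\Theta(W^{2/3}),
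\]
and define
\[
\zeta(w)=s_0+i\sigma\frac{1+w}{1-w},\qquad f(w)=\exp\big(i\theta+iR\,\Psi(\zeta(w))\big),\qquad A=T_n(f).
\]
The map $\zeta$ sends the disk onto $\mathbb H$, so $|f|\le1$. The eigenvalue $f(0)$ has argument $\theta-2q_\sigma R=\beta$, so it lies in $\Cbeta$.

Under $\zeta$, the uniform measure on the circle becomes the density $\frac{\sigma/\pi}{(s-s_0)^2+\sigma^2}$ on $\mathbb R$. Also, $\xi\mapsto e^{i\xi}$ is $1$-Lipschitz on $\overline{\mathbb H}$. Apply \eqref{eq:toeplitz} with $z_0=\exp(i\theta+iR\Psi(s_0))$, and then Lemma~\ref{lem:map}(iv):
\[
\dep(A)^2\le nR^2\cdot\frac\sigma\pi\cdot\frac{16\pi^2}3\le\nu^2 .
\]

\textbf{The response.} Let $m=\lfloor\eta n\rfloor$, and consider the unit vectors
\[
b=m^{-1/2}\sum_{j<m}w^j,\qquad c=n^{-1/2}\sum_{j<n}w^j .
\]
Take $B=b$ and $C=\langle\,\cdot\,,c\rangle$. Then $g_t=\langle f^tb,c\rangle$.

On the circle, $\zeta(e^{i\alpha})=s_0-\sigma\cot(\alpha/2)$. By Lemma~\ref{lem:map}(i), for small $\alpha$ the value $\Psi(\zeta(e^{i\alpha}))$ is real and equals $\frac{2\alpha}{3\sigma}+O(\alpha^2)$. Put $v=2R/(3\sigma)$. For $|\alpha|\le W^{-1/2}$ and $t<W$,
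\[
\big|f(e^{i\alpha})^t-e^{it\theta}e^{i\lfloor vt\rfloor\alpha}\big|\le|\alpha|+O(WR\alpha^2)=o(1).
\]
On the rest of the circle this difference is at most $2$. Since $|b(e^{i\alpha})|^2\le\pi^2/(m\alpha^2)$ for $|\alpha|\le\pi$, the mass of $|b|^2$ there is $O(\sqrt W/m)=o(1)$. Therefore
\[
g_t=e^{it\theta}\big(\langle w^{\lfloor vt\rfloor}b,c\rangle+o(1)\big).
\]
The inner product equals $\sqrt{m/n}\,\chi_t$, where $\chi_t$ is the fraction of indices $j<m$ with $j+\lfloor vt\rfloor<n$. This sequence has the stated properties with $\tau=n/v$. Finally,
\[
\tau=(1+o(1))\frac{9\nu^2}{32\pi R^3}=(\ell+o(1))W,\qquad\text{where }\ell=\frac{9q_\sigma^3\nu^2}{4\pi x^3}.\qedhere
\]
\end{proof}

\subsection{Counting Dimensions}

For each $W$, let $V$ be a subspace within distance $W^{1/4}$ of every response, and let $\Pi$ be its orthogonal projector. Put $\mu_\theta=(e^{it\theta})_{t<W}$ and $K(\theta)=\|\Pi\mu_\theta\|^2$. Since $\frac1{2\pi}\int_{-\pi}^\pi\mu_\theta\mu_\theta^\dagger\,d\theta=I$,
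\begin{equation}\label{eq:trace}
\dim V=\frac1{2\pi}\int_{-\pi}^\pi K(\theta)\,d\theta .
\end{equation}

If $|\theta|\le\beta$, then $\mu_\theta$ is the response of a scalar system. Hence $K(\theta)\ge W-\sqrt W$.

Now let $\theta=\beta+xW^{-1/3}$ with $x>0$ fixed, and take $g$ from Lemma~\ref{lem:tone}. It satisfies
\[
|\langle g,\mu_\theta\rangle|\ge\sqrt\eta\,(1-\eta)\min\{1,\ell\}\,W-o(W),\qquad\|g\|^2\le\eta\min\{1,\ell\}\,W+o(W).
\]
On the other hand, splitting $g=\Pi g+(I-\Pi)g$ gives
\[
|\langle g,\mu_\theta\rangle|\le\|g\|\sqrt{K(\theta)}+W^{3/4}.
\]
Thus $\liminf K(\theta)/W\ge(1-\eta)^2\min\{1,\ell\}$. Letting $\eta\to0$,
\[
\liminf_{W\to\infty}\frac{K(\beta+xW^{-1/3})}W\ge\min\Big\{1,\frac{a_\star\nu^2}{x^3}\Big\}.
\]
The class is closed under complex conjugation, so the same bound holds at $-\theta$. Substitute $|\theta|=\beta+xW^{-1/3}$ in the part of \eqref{eq:trace} outside the sector. Fatou's lemma gives
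\[
\liminf_{W\to\infty}\frac{\dim V-\beta W/\pi}{W^{2/3}}\ge\frac1\pi\int_0^\infty\min\Big\{1,\frac{a_\star\nu^2}{x^3}\Big\}\,dx=c_\star\nu^{2/3}.
\]
Since $k_\eps$ is nonincreasing in $\eps$, this proves the lower bound. \qed

\section{Proof of Theorem~\ref{thm:cutoff}: The Upper Bound}\label{app:upper}

Throughout this appendix $W$ is large, and
\[
\gamma=W^{-2}e^{-\sqrt W},\qquad D=\log W\cdot\log(1/\gamma)=O(\sqrt W\log W).
\]

\subsection{The Slepian and Decay Components}

We use the following result \cite[Theorem 1]{KRD}. For every bandwidth and every $\epsilon\in(0,\frac12)$, the number of eigenvalues of the $N\times N$ prolate matrix in $(\epsilon,1-\epsilon)$ is at most
\[
2\Big\lceil\frac1{\pi^2}\log(4N)\log\frac4{\epsilon(1-\epsilon)}\Big\rceil .
\]

\begin{lemma}\label{lem:slepian}
Let $N\le W$, and let $I$ be an interval with $|I|<2\pi$. There is a subspace of $\mathbb C^N$ of dimension at most $N|I|/(2\pi)+O(D)$ that lies within $\gamma\sup_I|G|$ of $\big(\frac1{2\pi}\int_Ie^{it\theta}G(\theta)\,d\theta\big)_{t<N}$, for every bounded measurable $G$.
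\end{lemma}

\begin{proof}
Let $S:L^2(I,d\theta/2\pi)\to\mathbb C^N$ send $G$ to the displayed vector. Up to conjugation by a diagonal unitary, $SS^\dagger$ is a prolate matrix, with trace $N|I|/(2\pi)$. So at most $N|I|/(2\pi)+1$ of its eigenvalues are $1-\gamma^2$ or larger. By the quoted result, $O(D)$ of them lie in $(\gamma^2,1-\gamma^2)$. Take the span of the eigenvectors with eigenvalue above $\gamma^2$.
\end{proof}

The next fact is standard (compare \cite{HSZ}), and we include a short proof.

\begin{lemma}\label{lem:decay}
There is a subspace of $\mathbb C^W$ of dimension $O(D)$ that approximates every vector $(e^{-yt})_{t<W}$, $0\le y\le1$, to within $\gamma$ in each coordinate. The same holds for any $\gamma\in(0,\frac12)$ and all $y\ge0$, with dimension $O(\log W\log(1/\gamma))$.
\end{lemma}

\begin{proof}
Let $a=2^{-j}$ with $0\le j\le\lceil\log_2W\rceil$. For $y\in[a/2,a]$, expand
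\[
e^{-yt}=\sum_{l\ge0}e^{-at}\frac{((a-y)t)^l}{l!}.
\]
The $l$th term is at most $2^{-l}$, and it is a multiple of the fixed sequence $t^le^{-at}$. For $y\le1/(2W)$, the same statements hold in absolute value with $a=0$. Keep the terms with $l\le\log_2(1/\gamma)+1$. For $y>1$, add the first $\lceil\log(1/\gamma)\rceil$ coordinate vectors.
\end{proof}

\subsection{One Frequency Band}

Let $\rho$ and $L$ be as in Appendix~\ref{app:delay}, and put $G(\xi)=\rho e^{i\xi}F(\rho e^{i\xi})$. Then $|G|\le2W$ on $\mathbb R$, and $|G|\le2We^{L}$ on the upper half of the strip. Partition a period into intervals $I$. Cauchy's formula gives
\begin{equation}\label{eq:cauchy}
g_t=\rho^t\sum_Ig^I_t,\qquad g_t^I=\frac1{2\pi}\int_Ie^{it\theta}G(\theta)\,d\theta .
\end{equation}

\begin{lemma}[From Delay to Filters]\label{lem:band}
Let $I=[\theta_1,\theta_2]\subset(\beta,2\pi-\beta)$, $\tau\ge0$ and $0<y_0\le1$. Suppose that every system in the class satisfies $L(\theta+iy)\le\tau y$ for $\theta\in I$ and $0\le y\le y_0$. Put
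\[
N=\min\big\{W,\ \lceil\tau+y_0^{-1}\log(1/\gamma)\rceil\big\}.
\]
Then a single subspace of dimension at most $N|I|/(2\pi)+O(D)$ lies within $O(W^{3/2}\gamma)$ of $g^I$ for all these systems.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:slepian} handles the coordinates $t<N$. For $N\le t<W$, replace $I$ by the other three sides of the rectangle $I+i[0,y_0]$. On the top side the integrand is at most $2We^{-(N-\tau)y_0}\le2W\gamma$. The vertical side at $\theta_j$ contributes
\[
\pm\frac i{2\pi}\,e^{it\theta_j}\int_0^{y_0}e^{-(t-N)y}\,\big[e^{-Ny}G(\theta_j+iy)\big]\,dy .
\]
The bracket does not depend on $t$ and has modulus at most $2W$. Shift the subspace of Lemma~\ref{lem:decay} by $N$ and modulate it by $e^{it\theta_j}$. The result approximates this contribution to within $O(W\gamma)$ in each coordinate.
\end{proof}

\subsection{Summing over Bands}

If $\beta+W^{-1/2}\ge\pi$, the bound $k_\eps\le W\le\beta W/\pi+\sqrt W$ suffices. Otherwise, apply Lemma~\ref{lem:slepian} with $N=W$ to the interval $|\theta|\le\beta+W^{-1/2}$. This uses $\beta W/\pi+O(D)$ dimensions.

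Fix $\eta\in(0,1/10]$. Cut the rest of the period at $\theta=\pi$, and then into $J=O_\eta(\log W)$ intervals $I$ with $|I|\le\eta\phi_I$, where $\phi_I=\min_I\phi$. By Lemma~\ref{lem:delay}, the hypothesis of Lemma~\ref{lem:band} holds on $I$ with $y_0=\eta\phi_I$ and with a value $\tau_I$ that satisfies, for all $\theta\in I$,
\[
\tau_I\le\frac{a'e^{4\phi(\theta)}}{\phi(\theta)^3},\qquad\text{where }a'=\frac{(1+\eta)^3}{1-40\eta^2}\,a_\star(\nu^2+W^{-2}).
\]

Add all these subspaces and multiply by $\operatorname{diag}(\rho^t)_{t<W}$, whose norm is at most $e$. Call the result $V$. By \eqref{eq:cauchy}, every response lies within $O(JW^{3/2}\gamma)$ of $V$, and this is at most $e^{-\sqrt W}$ for large $W$. Since $|I|\le y_0$ on each band,
\[
\dim V\le\frac\beta\pi W+\frac1\pi\int_0^\pi\min\Big\{W,\frac{a'e^{4\phi}}{\phi^3}\Big\}\,d\phi+O_\eta(\sqrt W\log^2W).
\]
Substitute $\phi=xW^{-1/3}$ and apply dominated convergence. The middle term, divided by $W^{2/3}$, tends to
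\[
(1+\eta)(1-40\eta^2)^{-1/3}\,c_\star\nu^{2/3}.
\]
None of the error estimates depends on $\beta$. Letting $\eta\to0$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

\subsection{Upper Bound}

We use the real VAW bound \cite[Theorem 11.8]{CBL}, after rescaling the features. Suppose the features lie in $\mathbb R^p$ and have squared norm at most $W$, and the labels lie in $[-1,1]$. Then the regret against any weight vector $w$ is at most $\lambda\|w\|^2+p\log(1+TW/(\lambda p))$.

Take $V$ from Appendix~\ref{app:upper}, with projector $\Pi$ and dimension $k=O(\beta W+(\nu W)^{2/3})$. Let the columns of $\overline\Phi$ be an orthonormal basis of $V$. Predict $\Re y_t$ and $\Im y_t$ separately from the $2k$ real features $(\Re h_t,\Im h_t)$, with $\lambda=1/W$. Every response has $\|\Pi g\|^2\le\|g\|^2\le W$, so the regret against $\Pi g$ is $O(k\log T)$.

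Replacing $\Pi g$ by $g$ changes each prediction by at most $\sqrt We^{-\sqrt W}$, and both predictions have modulus at most $W$. The total loss therefore changes by $O(TW^{3/2}e^{-\sqrt W})=o(1)$. \qed

\subsection{Lower Bound}

Since $\mathbb C_0\subset\Cbeta$, it suffices to treat $\beta=0$. Let $n=\lfloor(\nu W)^{2/3}\rfloor$ and $R=n/(3W)$. For large $W$ we have $1\le n\le W$, so $R\le1/3$. We will fix $A$, $C$ and the inputs so that $\Omega(n)$ directions of $B$ are visible in the output, and then draw $B$ at random.

\paragraph{1. The transition matrix.}
Let $p$ be the analytic function on the disk with $\Re p(e^{i\alpha})=(\cos\alpha)_+$ and $p(0)=1/\pi$. Its coefficients are real, and Parseval's identity gives
\[
\|p'\|_{H^2}^2=\frac1\pi\int_{-\pi/2}^{\pi/2}\sin^2\alpha\,d\alpha=\frac12 .
\]
Put $f=e^{-Rp}$ and $A=T_n(f)$. Then $|f|\le1$, with equality on half of the circle. Hence
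\begin{equation}\label{eq:fk}
\|f^k\|_{H^2}^2\ge\frac12,\qquad\|(f^k)'\|_{H^2}^2\le\frac{k^2R^2}2 .
\end{equation}
The matrix $A$ is a real contraction with eigenvalue $f(0)=e^{-R/\pi}\le1-R/4$. By \eqref{eq:toeplitz} with $z_0=f(0)$,
\[
\dep(A)^2\le n\|f'\|_{H^2}^2\le\frac{n^3}{18W^2}\le\nu^2 .
\]

\paragraph{2. A random observation map.}
For a vector $\xi$ of independent uniform signs and a real matrix $Q$,
\begin{equation}\label{eq:quad}
\mathbb E(\xi^\top Q\xi)^2\le(\tr Q)^2+2\|Q\|_F^2 .
\end{equation}
Let $C$ have independent uniform entries $\pm n^{-1/2}$. Let $\mathcal O\in\mathbb R^{W\times n}$ have rows $CA^k$ for $0\le k<W$, so that $\|\mathcal O\|_F^2\le W$. Put $\Gamma=\mathcal O\mathcal O^\top$. Its mean $\overline\Gamma$ is positive semidefinite, with entries
\[
\overline\Gamma_{kl}=\frac1n\tr\big(A^k(A^l)^\top\big)=\sum_{j<n}\Big(1-\frac jn\Big)(f^k)_j(f^l)_j .
\]
By \eqref{eq:fk}, the squares of the coefficients of $f^k$ beyond index $n/2$ sum to at most $2W^2R^2/n^2=2/9$. Therefore $\frac18\le\overline\Gamma_{kk}\le1$.

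Littlewood's subordination theorem \cite{Shapiro} states that $\|P\circ f\|_{H^2}^2\le\frac{1+|f(0)|}{1-|f(0)|}\|P\|_{H^2}^2$ for every $P\in H^2$ and every analytic self-map $f$ of the disk. Applied to polynomials $P$ of degree below $W$, it gives $\|\overline\Gamma\|\le8/R$. Thus $\|\overline\Gamma\|_F^2\le\|\overline\Gamma\|\tr\overline\Gamma\le24W^2/n$. By \eqref{eq:quad}, $\mathbb E\,\Gamma_{kl}^2\le\overline\Gamma_{kl}^2+2/n$, and so
\[
\mathbb E\|\Gamma\|_F^2\le26W^2/n .
\]

\paragraph{3. Random inputs.}
Let $u_1,\dots,u_T$ be uniform signs, independent of each other and of $C$. Let $M\in\mathbb R^{T\times n}$ have rows $M_t=U_t^\top\mathcal O$. The output sequence of $(A,B,C)$ is then $MB$. We have
\[
\mathbb E\|M\|_F^2\ge\frac18\sum_{t=1}^T\min\{t,W\}\ge\frac{TW}{16}.
\]
Next,
\[
\langle M_t,M_{t'}\rangle=\sum_{i,i'}u_iu_{i'}\,\Gamma_{t-i,\,t'-i'},
\]
where entries with out-of-range indices are zero. Apply \eqref{eq:quad} conditionally on $C$. The trace term is a sum of at most $W$ entries from the diagonal of $\Gamma$ indexed by $t-t'$. By Cauchy--Schwarz, for fixed $t$ its squares sum over $t'$ to at most $W\|\Gamma\|_F^2$. Hence
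\[
\mathbb E\|MM^\top\|_F^2\le(TW+2T^2)\,\mathbb E\|\Gamma\|_F^2\le78\,T^2W^2/n .
\]

Let $Z$ be the square of a uniformly chosen one of the $n$ singular values of $M$. Then $\mathbb EZ\ge TW/(16n)$ and $\mathbb EZ^2\le78(TW/n)^2$. By the Paley--Zygmund inequality, $\Pr[Z\ge TW/(32n)]\ge2c_0$ for an absolute constant $c_0>0$. So with probability at least $c_0$, at least $c_0n$ singular values pass this threshold.

By Hoeffding's inequality, each $|M_{ti}|$ is at most $\sqrt{6\log T}$ times the norm of column $i$ of $\mathcal O$, except with probability $2T^{-3}$. There are at most $T^2$ entries, and $2/T<c_0$ for large $W$. We can therefore fix $C$ and the inputs so that the singular values $s_j$ of $M$ and its rows satisfy
\begin{equation}\label{eq:design}
s_1^2,\dots,s_r^2\ge\frac{TW}{32n}\quad\text{with }r=\lceil c_0n\rceil,\qquad\max_t\|M_t\|^2\le6W\log T .
\end{equation}
Let $v_j$ and $e_j$ be the corresponding right and left singular vectors.

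\paragraph{4. The labels.}
Let $a=(12\sqrt W\log T)^{-1}$. Draw $b_1,\dots,b_r$ independently and uniformly from $[-a,a]$, and put $B=\sum_jb_jv_j$. Then $\|B\|\le1$, so the system belongs to the class. Let $x=MB$, and let $m_t$ be $x_t$ clipped to $[-\frac12,\frac12]$. Given $b$, draw independent labels $y_t\in\{\pm1\}$ with means $m_t$.

By \eqref{eq:design} and Hoeffding's inequality, $\Pr[|x_t|>\frac12]\le2T^{-3}$. Also $x_t^2\le r\le T$. Hence $\mathbb E\|x-m\|^2\le1$.

Let $\overline m_t=\mathbb E[m_t\mid y_1,\dots,y_{t-1}]$. For every learner,
\[
\mathbb E\sum_t\big(|\hat y_t-y_t|^2-(x_t-y_t)^2\big)=\mathbb E\sum_t|\hat y_t-m_t|^2-\mathbb E\|x-m\|^2\ge\sum_t\mathbb E(m_t-\overline m_t)^2-1 .
\]
The relative entropy between signs with means $m_t$ and $\overline m_t$ is at most their $\chi^2$-divergence, which is
\[
\frac{(m_t-\overline m_t)^2}{1-\overline m_t^2}\le\frac43(m_t-\overline m_t)^2 .
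\]
By the chain rule for mutual information, the expected regret is at least $\frac34I(b;y)-1$.

\paragraph{5. The information in the labels.}
Estimate $b_j$ by $\hat b_j=\langle y,e_j\rangle/s_j$. Then
\[
s_j(\hat b_j-b_j)=\langle y-m,e_j\rangle+\langle m-x,e_j\rangle .
\]
Given $b$, the first term has mean zero and variance at most $1$, and the second is determined. So $\mathbb E(\hat b_j-b_j)^2\le2/s_j^2$. Differential entropy is subadditive, and Gaussians maximize it at a given second moment. Therefore
\[
I(b;y)\ge\sum_{j=1}^r\Big(\log(2a)-\frac12\log\frac{4\pi e}{s_j^2}\Big)\ge\frac r2\log\frac{c'T}{n\log^2T}
\]
for an absolute constant $c'>0$. Since $n\le(\nu T)^{2/3}$, the last expression is at least $\frac r8\log T$ once $W\ge W_0(\nu)$. The regret averaged over the labels is thus $\Omega((\nu W)^{2/3}\log T)$, and some fixed label sequence attains at least this average. \qed

\end{document}
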